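# Which Input Distributions Admit a Depth Separation? A Characterization with Sharp Weight-Width Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known separations between depth-2 and depth-3 neural networks hold for particular input distributions, or for families with special structure. We determine all the distributions for which such a separation exists. For sigmoidal networks with polynomially bounded weights, depth 3 is superpolynomially more efficient than depth 2 in $L_2$-norm if and only if, at some inverse-polynomial radius, superpolynomially many balls are needed to cover most of the distribution. We assume no density, independence or symmetry.

The characterization comes from matching bounds. If $N$ balls are needed, then the hardest Lipschitz function costs a depth-2 network total output weight $\sqrt N$, up to polynomial factors in the weight and the radius. A polynomial-size depth-3 network, sampled without knowledge of the distribution, is already this hard. At inverse-polynomial accuracy, a separation on every such distribution is also witnessed by a depth-3 network with independent Gaussian weights.

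## 1 Introduction

Depth-2 neural networks approximate every continuous function on a bounded domain (Cybenko, 1989), so any advantage of depth is an advantage in efficiency. When error is measured in $L_2$-norm, efficiency depends on the input distribution as well as on the target function. In this paper, we ask which distributions allow depth to help.

Eldan & Shamir (2016) found a function on $\mathbb R^d$ that has a polynomial-size depth-3 network but requires exponential width at depth 2. Their input density is designed to have a compactly supported Fourier transform. Daniely (2017) obtained a separation on a product of two spheres, using spherical harmonics. Later separations use heavy-tailed product densities (Venturi et al., 2022), unions of boxes (Safran et al., 2025; Safran, 2026), the Gaussian measure (Bortolotto et al., 2026), and bounded product distributions (Zhu & Ren, 2026). Each proof depends on the structure of its distribution.

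Deshpande, Goyal & Karmalkar (2018) argued that this dependence is a basic weakness. We have no accepted model of real data, so we need to know how far a separation survives a change of distribution. They showed that $\sin(\pi\omega\|\mathbf x\|^2)$ is hard for depth-2 sigmoidal networks under densities that are roughly uniform on a full-dimensional region. Their proof approximates the network by a low-degree polynomial. It therefore bounds all the weights, and the frequency $\omega$ must be chosen larger than that bound.

These results do not cover a general distribution on a manifold, a fractal, or a finite set of bit strings. To our knowledge, no condition on a distribution was known to be both necessary and sufficient for a separation. Appendix E discusses further related work.

## 2 Our results

We show that the existence of a separation is decided by the covering number of the distribution (Theorem 1). If polynomially many small balls cover most of the mass, then depth 2 efficiently approximates every polynomially Lipschitz function, and hence every small network of constant depth. In all other cases, it fails on a small network of depth 3.

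The underlying bounds hold for each distribution separately and determine the whole trade-off between weight and error. Roughly, the worst-case squared error of depth-2 networks with total output weight $W$ is the mass left outside the best $W^2$ balls (Corollary 4). The lower bound is attained by a small depth-3 network. Thus, on every distribution, small depth-3 networks are essentially as hard for depth 2 as arbitrary Lipschitz functions.

Our lower bound allows arbitrary weights in the hidden layer. It does depend on the output weights, unlike some of the results for specific distributions cited above.

For the lower bound, we show that a periodic function of a random depth-2 network behaves like a hash function with high-order independence on separated points. We then use two ideas from complexity theory. One is to combine limited independence with a union bound (Trevisan & Vadhan, 2000; see Kane & Williams, 2016, for a related use of small-bias sets). The other is the discriminator argument of Hajnal et al. (1993).

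For the upper bound, we compress the operator of multiplication by the target to the span of $N$ Gaussians. This gives a Fourier representation of norm $\sqrt N$, however the balls overlap and with no factor exponential in $d$. The construction was suggested by Vybíral's (2020) strengthening of the Schur product theorem. We pass from this representation to a network by the sampling method of Maurey and Barron (Barron, 1993).

## 3 $L_2$-separation of depth 2 and depth 3 for arbitrary input distributions

Let $\mu$ be any Borel probability measure on the closed unit ball $\mathbb B^d$, and let $\|\cdot\|_\mu$ be the $L_2(\mu)$-norm. Let $\sigma(t)=1/(1+e^{-t})$. A depth-2 sigmoidal network of width $n$, and its *total output weight*, are
$$F(\mathbf x)=a_0+\sum_{i=1}^n a_i\,\sigma(\langle \mathbf w_i,\mathbf x\rangle+b_i),\qquad W(F)=\sum_{i=0}^n|a_i|.$$
A depth-3 network has two hidden layers and an affine output. Bounds on weights include biases. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_0$ is a fixed, sufficiently large absolute constant.

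Define the *uncovered mass* and the *covering number* of $\mu$ by
$$U_\mu(N,r)=\inf_{\mathbf z_1,\dots,\mathbf z_N\in\mathbb B^d}\mu\Big(\mathbb B^d\setminus\bigcup_{j=1}^N\mathbb B(\mathbf z_j,r)\Big),\qquad N_\mu(r,\epsilon)=\min\{N\ge1: U_\mu(N,r)\le\epsilon\}.$$
Balls are closed, and a non-integer $N$ is rounded down.

Fix distributions $\mu_d$ on $\mathbb B^d$ for $d\ge2$. Call a sequence $G_d:\mathbb B^d\to[-1,1]$ *easy* if, for every fixed $\epsilon>0$, there are depth-2 sigmoidal networks $F_d$, with width and weights polynomial in $d$, such that $\|G_d-F_d\|_{\mu_d}^2\le\epsilon$.

**Theorem 1.** *For any sequence of distributions $\mu_d$, the following are equivalent.*

- *(a) For all fixed $k,\epsilon>0$, the covering number $N_{\mu_d}(d^{-k},\epsilon)$ is polynomially bounded in $d$.*
- *(b) Every sequence $G_d:\mathbb B^d\to[-1,1]$ with polynomially bounded Lipschitz constants is easy.*
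- *(c) Every sequence $G_d:\mathbb B^d\to[-1,1]$ computed by depth-3 sigmoidal networks of polynomial width and weights is easy.*

Theorem 1 follows from the next two bounds.

**Theorem 2.** *Let $0<r,\epsilon<1$, and let $K\ge C_0d^2\log(6/r)$ be an integer. There is a random depth-3 sigmoidal network $G:\mathbb B^d\to[-1,1]$, whose law depends only on $d,K,r,\epsilon$, with the following properties.*

- *Its width and weights are at most $\mathrm{poly}(K,1/r,1/\epsilon)$, and its Lipschitz constant is at most $\mathrm{poly}(K)/(\epsilon r)$.*
- *For every $\mu$, with probability at least $1-2^{-K}$, all integers $N\ge1$ and all depth-2 networks $F$ satisfy*
$$\|G-F\|_\mu^2\ \ge\ U_\mu(N,r)-\epsilon-\frac{C\,(1+W(F))}{\epsilon}\sqrt{\frac KN}.$$

**Theorem 3.** *Let $G:\mathbb B^d\to[-1,1]$ be $L$-Lipschitz with $L\ge1$. Let $0<\epsilon<1$, let $N\ge1$ be an integer, and set*
$$\rho=\frac{\epsilon^2}{81L\sqrt d},\qquad V=\frac{C_0Ld}{\epsilon}\sqrt N.$$
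*For every $\mu$ and every $n\ge V^2/\epsilon^2$, there is a depth-2 sigmoidal network $F$ of width $n$ such that*
$$\|G-F\|_\mu^2\le U_\mu(N,\rho)+\epsilon.$$
*It has $a_0=0$ and $|a_i|\le V/n$, and its hidden weights are at most $\mathrm{poly}(d,L,1/\epsilon,\log 2N)$.*

To compare the bounds, write $\mathcal E_\mu(G,W)=\inf\{\|G-F\|_\mu^2:W(F)\le W\}$.

**Corollary 4.** *For $L\ge2$ and $0<\epsilon<1$ there is $p=\mathrm{poly}(d,\log L,1/\epsilon)$ with the following property. If $L>p$, then for every $\mu$ there is an $L$-Lipschitz depth-3 sigmoidal network $G$, of width and weights $\mathrm{poly}(d,L,1/\epsilon)$, such that for all $W\ge pL$,*
$$U_\mu\Big(pW^2,\frac pL\Big)-\epsilon\ \le\ \mathcal E_\mu(G,W)\ \le\ \sup_{G'}\mathcal E_\mu(G',W)\ \le\ U_\mu\Big(\frac{W^2}{pL^2},\frac1{pL}\Big)+\epsilon.$$
*The supremum is over all $L$-Lipschitz functions $G':\mathbb B^d\to[-1,1]$.*

Here are three examples, each at small constant error.

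- **Finite sets.** Let $\mu$ be uniform on any $M$ points with pairwise distances at least $1/\mathrm{poly}(d)$, where $M$ is superpolynomial. Any such subset of the rescaled Boolean cube qualifies. Some polynomial-size depth-3 network forces error $0.99$ up to weight $\sqrt M/\mathrm{poly}(d)$. At weight $\sqrt M\,\mathrm{poly}(d)$, error $0.01$ is achievable for every polynomially Lipschitz target with values in $[-1,1]$.
- **Densities.** Suppose $\mu$ has density at most $d^{kd}$ relative to the uniform distribution, for a constant $k\ge0$. Then $U_\mu(N,d^{-k-1})\ge1-Nd^{-d}$, so some polynomial-size depth-3 network requires weight $d^{d/2}/\mathrm{poly}(d)$. No lower bound on the density is needed.
- **Manifolds and fractals.** Fix $\mu$ whose support is covered by $O(r^{-k})$ balls of radius $r$, and which gives every such ball mass $O(r^k)$. As $L\to\infty$, the hardest $L$-Lipschitz target needs weight between $L^{k/2-o(1)}$ and $O(L^{k/2+1})$. The lower bound is attained by a depth-3 network of size $L^{O(1)}$, with an exponent independent of $k$.

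The hard function need not be specially designed. Let $\varrho$ be either the ReLU or the sigmoid $\varrho(t)=\sigma(mt)$, and consider the width-$m$ network
$$G(\mathbf x)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,\varrho(Z_k(\mathbf x)+\beta_k),\qquad Z_k(\mathbf x)=\frac1{\sqrt m}\sum_{j=1}^m a_{kj}\,\varrho(\langle\mathbf w_j,\mathbf x\rangle+b_j),\tag{1}$$
in which all scalar parameters are independent standard Gaussians.

**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Let $0<r<1$, suppose $u=U_\mu(N,r)>0$, and let $m\ge(C_1d\log(2N)/(ru))^{24}$. With probability at least $1-1/m$, the network (1) satisfies*
$$\|G-F\|_\mu\ge m^{-2}-W(F)\sqrt{m/N}$$
*for every depth-2 network $F$.*

Hence, whenever condition (a) of Theorem 1 fails, a Gaussian network of sufficiently large polynomial width witnesses a separation at inverse-polynomial accuracy.

**Remark (weight against width).** Write $\mathbf a=(a_0,\dots,a_n)$, and suppose that $U_\mu(N,r)$ is at least a constant. By Theorem 2 and Cauchy–Schwarz, small error requires
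$$(n+1)\|\mathbf a\|_\infty\gtrsim\sqrt N\qquad\text{and}\qquad(n+1)\|\mathbf a\|_2^2\gtrsim N,$$
ignoring polynomial factors. Theorem 3 attains both bounds at every width from about $N$ upward, with $N$ measured at radius $\rho$. For the finite sets above, the change of radius is immaterial. If $\|\mathbf a\|_2$ is polynomially bounded, the optimal width there is therefore $M$, up to a factor $\mathrm{poly}(d)$.

**Remark (one target for many distributions).** By a union bound, a single network satisfies Theorem 2 for any given family of fewer than $2^K$ distributions. Taking $K$ polynomial in $t$, $d$ and $\log(6/r)$ covers every distribution sampled by a Boolean circuit of size $t$. No single $G:\mathbb B^d\to[-1,1]$ can be hard for all distributions of bounded density. Indeed, some set $\{|G-s|\le\epsilon\}$ has uniform measure at least $\epsilon/2$, and a constant approximates $G$ on that set.

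**Remark (other activations).** The lower bounds hold for any sum $F=\sum_i g_i(\langle\mathbf w_i,\mathbf x\rangle)$, if $W(F)$ is replaced by the sum of the suprema of $|g_i|$ and the total variations of $g_i$ on the relevant intervals (see Lemma 6). By piecewise linear interpolation, Theorem 1 then also holds for ReLU networks.

**Remark (output weights).** We do not prove a width lower bound for unrestricted output weights. Our theorems include the uniform distribution on the Boolean cube. There, such a bound would give a function with polynomial-size circuits that is not a linear combination of polynomially many threshold gates. To our knowledge this is open; see Williams (2018).

Theorem 2 is proved in Appendix B from three ingredients: (i) after at most $N$ balls are deleted, every ball has mass at most $1/N$; (ii) on the remaining mass, a suitable random phase $e^{iZ}$ has correlation $O(\sqrt{K/N})$ with all halfspaces; and (iii) $Z$ can be taken to be a small depth-2 network. Theorems 3 and 5 are proved in Appendices C and D.

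## A Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1.* Assume (a), and let $G_d$ be polynomially Lipschitz. Apply Theorem 3 with accuracy $\epsilon/2$. Its radius $\rho$ is at least $d^{-k}$ for some fixed $k$. Taking $N=N_{\mu_d}(d^{-k},\epsilon/2)$ gives error at most $\epsilon$ with polynomial width and weights. This proves (b).

Statement (b) implies (c), because a depth-3 network of polynomial width and weights is polynomially Lipschitz.

Now suppose that (a) fails, so that $N_d=N_{\mu_d}(d^{-k},\epsilon)$ is not polynomially bounded for some $k>0$ and $0<\epsilon<1$. Apply Theorem 2 with $r=d^{-k}$, accuracy $\epsilon/4$ and $K=\lceil C_0d^2\log(6/r)\rceil$. Fix an outcome $G_d$ for which its conclusion holds. If $N_d\ge2$, then $U_{\mu_d}(N_d-1,r)>\epsilon$. So every $F$ with $\|G_d-F\|_{\mu_d}^2\le\epsilon/2$ satisfies
$$1+W(F)\ge c\,\epsilon^2\sqrt{(N_d-1)/K}.$$
The right side is not polynomially bounded, so (c) fails. □

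*Proof of Corollary 4.* Apply Theorem 2 with $r=p/L$, accuracy $\epsilon/2$ and $K=\lceil C_0d^2\log(6L)\rceil$, and fix an outcome $G$ for which its conclusion holds. Let $p$ be a sufficiently large polynomial in $K$ and $1/\epsilon$. Then $G$ is $L$-Lipschitz, and for $N=\lfloor pW^2\rfloor$ the last term in Theorem 2 is at most $\epsilon/2$. This gives the first two inequalities.

For the third, apply Theorem 3 with $N=\lfloor W^2/(pL^2)\rfloor$. For $p$ large enough we have $V\le W$ and $\rho\ge1/(pL)$. □

## B Lower bound for arbitrary input distributions

### B.1 Correlation with halfspaces

For a finite measure $\nu$ on $\mathbb B^d$ and a bounded measurable function $\psi:\mathbb B^d\to\mathbb C$, define
$$\mathrm{disc}_\nu(\psi)=\sup_H\Big|\int_H\psi\,d\nu\Big|,$$
where $H$ ranges over open and closed affine halfspaces. This is a seminorm, and it is continuous in the uniform norm.

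**Lemma 6.** *Every depth-2 network $F$ satisfies $\left|\int F\psi\,d\nu\right|\le W(F)\,\mathrm{disc}_\nu(\psi)$.*

*Proof.* A neuron $h$ equals $\int_0^1\mathbf 1[h>t]\,dt$. On $\mathbb B^d$, each set $\{h>t\}$ coincides with a halfspace, and so does $\mathbb B^d$ itself. Now apply Fubini's theorem and sum over the neurons. For a general activation of bounded variation, apply the same argument to the two monotone parts of its Jordan decomposition. □

**Lemma 7.** *For every $\mu$, $N$ and $r$, some restriction $\nu$ of $\mu$ to a Borel set satisfies*
$$\nu(\mathbb B^d)\ge U_\mu(N,r),\qquad \nu(\mathbb B(\mathbf x,r))\le1/N\quad\text{for all }\mathbf x\in\mathbb B^d.$$

*Proof.* While some ball of radius $r$ centered in $\mathbb B^d$ has remaining mass greater than $1/N$, delete it. Fewer than $N$ deletions occur. □

Given points $\mathbf x_1,\dots,\mathbf x_{2K}\in\mathbb B^d$, call an index $l$ *isolated* if $\|\mathbf x_l-\mathbf x_{l'}\|>r$ for all $l'\ne l$. Let $I$ be the set of isolated indices. Put $s_l=1$ for $l\le K$ and $s_l=-1$ for $l>K$.

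We say that a random function $Z:\mathbb B^d\to\mathbb R$ is *$(K,r)$-scattering* if every such tuple satisfies
$$\Big|\mathbb E\exp\Big(i\sum_{l=1}^{2K}s_lZ(\mathbf x_l)\Big)\Big|\le e^{-K|I|/2}.\tag{2}$$
Our random functions will be jointly continuous in $\mathbf x$ and in finitely many random parameters, so all quantities below are measurable.

**Proposition 8.** *Let $Z$ be $(K,r)$-scattering, let $K\ge C_0d\log(2N)$, and let $\nu$ be as in Lemma 7. Then*
$$\big(\mathbb E\,\mathrm{disc}_\nu(e^{iZ})^{2K}\big)^{1/(2K)}\le7\sqrt{K/N}.$$

*Proof.* The left side is at most 1, so we may assume $2K\le N$. Fix a halfspace $H$. Expanding the power, and using (2) and $N\le e^K$, gives
$$\mathbb E\Big|\int_He^{iZ}d\nu\Big|^{2K}\le\int N^{-|I|/2}\,d\nu^{\otimes2K}.$$

For a given tuple, join two indices if their points are within distance $r$, and choose a rooted spanning tree in each component. If the resulting forest has $j$ edges, then at most $2j$ indices are not isolated. Hence $N^{-|I|/2}\le N^{-\max(K-j,0)}$.

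A rooted forest with $j$ edges is specified by its $j$ non-root vertices and their parents. There are thus at most $\binom{2K}j(2K)^j$ such forests. For a fixed forest, the tuples in which every non-root point is within distance $r$ of its parent have measure at most $N^{-j}$. This follows by integrating out one leaf at a time. Therefore
$$\mathbb E\Big|\int_He^{iZ}d\nu\Big|^{2K}\le\sum_{j=0}^{2K}\binom{2K}j\Big(\frac{2K}N\Big)^jN^{-\max(K-j,0)}\le4^K\Big(\frac{2K}N\Big)^K.\tag{3}$$

We use the following theorem of Haussler (1995). For any probability measure $\mu$ and any $0<\eta\le1$, a class of measurable sets of VC dimension $D$ has an $\eta$-net of size at most $e(D+1)(2e/\eta)^D$ for the distance $\mu(H\triangle H')$.

Halfspaces have $D=d+1$, so they have a $(1/N)$-net of size at most $4^K$. By (3), the maximum of $|\int_He^{iZ}d\nu|$ over this net has $L_{2K}$-norm at most $2\sqrt{8K/N}$. Passing to all halfspaces adds at most $1/N$, because $\nu\le\mu$. The total is at most $7\sqrt{K/N}$. □

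### B.2 A scattering function of depth 2

We use the random Fourier features of Rahimi & Recht (2007). Set $m=16K^3$ and $\kappa=\sqrt{2\log(8K)}/r$, and define
$$Z(\mathbf x)=\frac1K\sum_{j=1}^m\theta_j\cos(\langle\boldsymbol\xi_j,\mathbf x\rangle+\alpha_j).\tag{4}$$
Here $\theta_j\sim\mathcal N(0,1)$, $\boldsymbol\xi_j\sim\mathcal N(0,\kappa^2\mathrm{Id})$ and $\alpha_j\sim\mathrm{Unif}[0,2\pi]$ are all independent.

**Proposition 9.** *For every nonzero integer $k$, the function $kZ$ is $(K,r)$-scattering.*

*Proof.* Fix a tuple, and put $Y=\sum_ls_l\cos(\langle\boldsymbol\xi_1,\mathbf x_l\rangle+\alpha_1)$. Then
$$2\,\mathbb EY^2=\sum_{l,l'}s_ls_{l'}\exp\big(-\kappa^2\|\mathbf x_l-\mathbf x_{l'}\|^2/2\big).$$
The terms with both indices outside $I$ have a nonnegative sum, since the Gaussian kernel is positive semidefinite. The diagonal terms in $I$ contribute $|I|$. There are at most $4K|I|$ other terms, each of absolute value at most $1/(8K)$. Thus $\mathbb EY^2\ge|I|/4$.

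We have $Y^2/(2K^2)\le2$, and $e^{-t}\le1-t/4$ on $[0,2]$. Integrating first over the $\theta_j$ gives
$$0\le\mathbb E\,e^{ik\sum_ls_lZ(\mathbf x_l)}=\Big(\mathbb E\,e^{-k^2Y^2/(2K^2)}\Big)^m\le\Big(1-\frac{|I|}{32K^2}\Big)^m\le e^{-K|I|/2}.\qquad\square$$

To turn (4) into a sigmoidal network, we need a standard approximation that also controls the derivative.

**Lemma 10.** *Let $f:[-R,R]\to[-1,1]$ be $\Lambda$-Lipschitz, with $R,\Lambda\ge1$, and let $0<\eta<1$. There is a $4\Lambda$-Lipschitz depth-2 sigmoidal network that is within $\eta$ of $f$ on $[-R,R]$ and has width and weights $\mathrm{poly}(R,\Lambda,1/\eta)$.*

*Proof.* Let $J=\lceil10R\Lambda/\eta\rceil$, $h=2R/J$ and $t_j=-R+jh$. Take
$$g(t)=f(t_0)+\sum_{j=1}^J\big(f(t_j)-f(t_{j-1})\big)\,\sigma\big((t-t_j)/h\big).$$
With step functions in place of the sigmoids, the error would be at most $\Lambda h$. Both $|\sigma(v)-\mathbf 1[v\ge0]|$ and $\sigma'(v)$ are at most $e^{-|v|}$, and $\sum_je^{-|t-t_j|/h}\le4$. Hence $|f-g|\le5\Lambda h\le\eta$ and $|g'|\le4\Lambda$. □

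### B.3 Proof of Theorem 2

Let $\phi(z)$ be $(4/\epsilon)\sin z$, clipped to $[-1,1]$. This function has mean zero and is $(4/\epsilon)$-Lipschitz. The mean $v$ of $\phi^2$ over a period satisfies
$$v\ge1-\tfrac2\pi\arcsin(\epsilon/4)\ge1-\epsilon/4.$$
We first prove the lower bound for $G_0=\phi(Z)$, with $Z$ as in (4).

At most $(3/r)^d$ balls of radius $r$ are needed to cover $\mathbb B^d$. For larger $N$ we have $U_\mu(N,r)=0$, and there is nothing to prove. So fix $N\le(3/r)^d$, which ensures $K\ge C_0d\log(2N)$. Take $\nu$ from Lemma 7, and put
$$D_N=\mathrm{disc}_\nu(G_0)+\mathrm{disc}_\nu(G_0^2-v).$$

By Parseval and Cauchy–Schwarz, a $2\pi$-periodic $\Lambda$-Lipschitz function $f$ satisfies $\sum_{k\ne0}|\hat f(k)|\le2\Lambda$. Expand $\phi$ and $\phi^2-v$ in Fourier series. Propositions 8 and 9, with Minkowski's inequality, give
$$\big(\mathbb ED_N^{2K}\big)^{1/(2K)}\le\frac{24}{\epsilon}\cdot7\sqrt{K/N}.$$
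By Markov's inequality, $D_N\le(336/\epsilon)\sqrt{K/N}$ except with probability $4^{-K}$. This bound therefore holds for all $N\le(3/r)^d$ at once, except with probability $2^{-K-1}$. By Lemma 6, every $F$ satisfies
$$\begin{aligned}\|G_0-F\|_\mu^2&\ge\int G_0^2\,d\nu-2\int G_0F\,d\nu\\&\ge v\,\nu(\mathbb B^d)-(1+2W(F))D_N\\&\ge U_\mu(N,r)-\epsilon/4-(1+2W(F))D_N.\end{aligned}\tag{5}$$

It remains to replace $G_0$ by a network. Except with probability $2m(d+1)e^{-K^2/2}\le2^{-K-1}$, all the $\theta_j$ and all coordinates of the $\boldsymbol\xi_j/\kappa$ have absolute value at most $K$. If this fails, set $G=0$. Otherwise $|Z|\le m$ and $\|\boldsymbol\xi_j\|\le\kappa K\sqrt d$.

Let $\eta=\epsilon^2/(24m)$. Use Lemma 10, with $R=\kappa K\sqrt d+2\pi$, to replace each cosine in (4) within error $\eta$. This gives a depth-2 network $\tilde Z$ with $|\tilde Z-Z|\le m\eta\le1$ and Lipschitz constant at most $4m\kappa K\sqrt d$. Likewise, approximate $\phi$ within $\eta$ on $[-m-1,m+1]$ by a $(16/\epsilon)$-Lipschitz network $\tilde\phi$. Set
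$$G=\tilde\phi(\tilde Z)/(1+\eta).$$

This is a depth-3 network with values in $[-1,1]$, and it has the stated width, weights and Lipschitz constant. Moreover,
$$|G-G_0|\le2\eta+4m\eta/\epsilon\le\epsilon/4.$$
The right side of (5) is at most 1. By the triangle inequality, replacing $G_0$ by $G$ therefore lowers that bound by at most $\epsilon/2$. This proves the theorem. □

## C Matching upper bound

The difficulty is that the covering balls may overlap in any way, and interpolation at their centers may be badly conditioned. We avoid interpolation by using an orthogonal projection.

In this section, $\boldsymbol\xi\sim\mathcal N(0,\mathrm{Id}/(2\delta^2))$ and $\alpha\sim\mathrm{Unif}[0,2\pi]$ are independent.

**Proposition 11.** *Let $G:\mathbb B^d\to[-1,1]$ be $L$-Lipschitz, let $\mathbf z_1,\dots,\mathbf z_N\in\mathbb B^d$, and let $\delta>0$. There are a real function $q(\boldsymbol\xi,\alpha)$ with $\mathbb Eq^2\le N$ and a function $\lambda:\mathbb B^d\to[0,1]$ such that*
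$$Q(\mathbf x)=\sqrt2\;\mathbb E\big[q(\boldsymbol\xi,\alpha)\cos(\langle\boldsymbol\xi,\mathbf x\rangle+\alpha)\big]$$
*satisfies, for all $\mathbf x\in\mathbb B^d$ and all $j$,*
$$|Q(\mathbf x)-\lambda(\mathbf x)G(\mathbf x)|\le L\delta\sqrt d,\qquad\lambda(\mathbf x)\ge1-\frac{\|\mathbf x-\mathbf z_j\|^2}{4\delta^2}.$$

*Proof.* Extend $G$ to $\mathbb R^d$ by composing it with the nearest-point map onto $\mathbb B^d$. This preserves its range and its Lipschitz constant. In the real Hilbert space $L_2(\mathbb R^d)$, consider the unit vectors
$$\Phi_{\mathbf x}(\mathbf y)=(2\pi\delta^2)^{-d/4}e^{-\|\mathbf y-\mathbf x\|^2/(4\delta^2)},\qquad\langle\Phi_{\mathbf x},\Phi_{\mathbf x'}\rangle=e^{-\|\mathbf x-\mathbf x'\|^2/(8\delta^2)}.$$

Let $A$ be the operator of multiplication by $G$. It is self-adjoint and has norm at most 1. Since $\Phi_{\mathbf x}^2$ is the density of $\mathcal N(\mathbf x,\delta^2\mathrm{Id})$,
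$$\|A\Phi_{\mathbf x}-G(\mathbf x)\Phi_{\mathbf x}\|\le L\delta\sqrt d.\tag{6}$$

Let $P$ be the orthogonal projection onto the span of $\Phi_{\mathbf z_1},\dots,\Phi_{\mathbf z_N}$, and define
$$Q(\mathbf x)=\langle P\Phi_{\mathbf x},A\Phi_{\mathbf x}\rangle,\qquad\lambda(\mathbf x)=\|P\Phi_{\mathbf x}\|^2.$$
The first required inequality follows from (6). The second follows from $\lambda(\mathbf x)\ge\langle\Phi_{\mathbf x},\Phi_{\mathbf z_j}\rangle^2$.

In terms of the Hilbert–Schmidt inner product,
$$Q(\mathbf x)=\langle AP,\Phi_{\mathbf x}\otimes\Phi_{\mathbf x}\rangle_{\mathrm{HS}},\qquad\|AP\|_{\mathrm{HS}}\le\|P\|_{\mathrm{HS}}\le\sqrt N.$$
Put $\Psi_{\mathbf x}=\sqrt2\cos(\langle\boldsymbol\xi,\mathbf x\rangle+\alpha)$. Then
$$\langle\Phi_{\mathbf x}\otimes\Phi_{\mathbf x},\Phi_{\mathbf x'}\otimes\Phi_{\mathbf x'}\rangle_{\mathrm{HS}}=e^{-\|\mathbf x-\mathbf x'\|^2/(4\delta^2)}=\mathbb E\,\Psi_{\mathbf x}\Psi_{\mathbf x'}.$$
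So the map $\Phi_{\mathbf x}\otimes\Phi_{\mathbf x}\mapsto\Psi_{\mathbf x}$ extends to a linear isometry between the closed spans of the two families. Project $AP$ onto the first span, and let $q$ be the image of this projection. Then $\mathbb Eq^2\le N$ and $Q(\mathbf x)=\mathbb E\,q\Psi_{\mathbf x}$. □

An *$R$-mixture of mass $M$* is an integral of the neurons $\sigma(R(\langle\mathbf v,\mathbf x\rangle-b))$, over $\|\mathbf v\|=1$ and $|b|\le2$, against a signed measure of total variation at most $M$.

**Lemma 12.** *If $\|\boldsymbol\xi\|\le R$, then on $\mathbb B^d$ the function $\cos(\langle\boldsymbol\xi,\mathbf x\rangle+\alpha)$ is within $8e^{-R}$ of an $R$-mixture of mass $8+16\|\boldsymbol\xi\|$.*

*Proof.* Write $\boldsymbol\xi=\omega\mathbf v$ with $\omega\ge0$ and $\|\mathbf v\|=1$. Put $t=\langle\mathbf v,\mathbf x\rangle\in[-1,1]$ and $g(b)=\cos(\omega b+\alpha)$. The logistic density $\sigma'$ has characteristic function $\chi(s)=\pi s/\sinh(\pi s)$, which is at least $1/4$ on $[0,1]$. Hence
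$$\chi(\omega/R)\,g(t)=\int_{\mathbb R}R\,\sigma'(R(t-b))\,g(b)\,db.$$
Restricting the integral to $[-2,2]$ changes it by at most $2e^{-R}$. By parts, the restricted integral equals
$$g(-2)\,\sigma(R(t+2))-g(2)\,\sigma(R(t-2))+\int_{-2}^2\sigma(R(t-b))\,g'(b)\,db.$$
This is a mixture of mass $2+4\omega$. Dividing by $\chi(\omega/R)$ proves the claim. □

*Proof of Theorem 3.* Put $\eta=\epsilon/9$ and $\delta=\eta/(L\sqrt d)$, so that $\rho=\eta\delta$. Choose $N$ balls of radius $\rho$ that leave mass at most $U_\mu(N,\rho)+\eta$ uncovered, and apply Proposition 11 to their centers. Then $|Q-\lambda G|\le\eta$ everywhere, and $1-\lambda\le\eta^2/4$ on the balls. Thus
$$\|(1-\lambda)G\|_\mu^2\le\min\{1,\ U_\mu(N,\rho)+2\eta\}.$$

In the integral defining $Q$, discard the frequencies with $\|\boldsymbol\xi\|>R$, and apply Lemma 12 to the others. By Cauchy–Schwarz, the result $\tilde Q$ is an $R$-mixture of mass
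$$\sqrt{2N}\,\Big(8+\frac{16\sqrt{d/2}}{\delta}\Big)\le V/9,$$
and it satisfies
$$|\tilde Q-Q|\le\sqrt{2N}\,\big(8e^{-R}+\Pr[\|\boldsymbol\xi\|>R]^{1/2}\big).$$
Since $\Pr[\|\boldsymbol\xi\|>R]\le2^{d/2}e^{-\delta^2R^2/2}$, the choice $R=C(d+\log(N/\eta))/\delta$ makes this error at most $\eta$.

Let $M\le V/9$ be the total variation of the signed measure defining $\tilde Q$. If $M=0$, take $F=0$. Otherwise, sample $n$ independent neurons from its normalized variation measure. Give each the coefficient $\pm M/n$ according to the sign of the measure, and let $F$ be their sum.

At every point, $F$ has mean $\tilde Q$ and variance at most $M^2/n\le\eta^2$. So some outcome has $\|F-\tilde Q\|_\mu\le\eta$. For this outcome,
$$\|G-F\|_\mu^2\le\big(\|(1-\lambda)G\|_\mu+3\eta\big)^2\le U_\mu(N,\rho)+8\eta+9\eta^2\le U_\mu(N,\rho)+\epsilon.$$
The hidden weights of $F$ are at most $2R$. □

## D Separation by networks with Gaussian weights

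We now prove Theorem 5. Set $K=\lfloor m^{1/24}\rfloor$, $T=K^5$ and $\tau=K^{-2}$. For $C_1$ large enough, $K$ exceeds any required absolute constant, and also exceeds each of $C_0d\log(2N)$, $8/r$ and $1/u$. Take $\nu$ from Lemma 7, and define the linear functionals
$$\Lambda_k(g)=\int g\,e^{-iTZ_k}\,d\nu.$$
We show that every $\Lambda_k$ is small on depth-2 networks, while some $\Lambda_k$ is large on $G$.

**Step 1: each $TZ_k$ is $(K,r)$-scattering.** Condition (2) is trivial if $I$ is empty, so fix a tuple with an isolated index $l_0$. For standard Gaussian $(\mathbf w,b)$, put $Y=\sum_ls_l\,\varrho(\langle\mathbf w,\mathbf x_l\rangle+b)$.

For each $l\ne l_0$, we have $\Pr[|\langle\mathbf w,\mathbf x_l-\mathbf x_{l_0}\rangle|<\tau]\le\tau/r\le1/(8K)$. So, with probability at least $1/2$, none of these events occurs and $|\langle\mathbf w,\mathbf x_{l_0}\rangle|\le2$. Fix such a $\mathbf w$. As a function of $t=b+\langle\mathbf w,\mathbf x_{l_0}\rangle$,
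$$Y(t)=\pm\varrho(t)+\sum_{l\ne l_0}s_l\,\varrho(t+t_l),\qquad|t_l|\ge\tau.$$

For $t\in[\tau/8,\tau/4]$, consider the second difference $Y(t+\tau/2)-2Y(t)+Y(t-\tau/2)$. For each $l\ne l_0$, the three arguments of $\varrho$ lie on one side of zero. All arguments have absolute value at least $\tau/8$.

- For the ReLU, the second difference has absolute value $\tau/2-t\ge\tau/4$.
- For the sigmoid, comparison with the step function shows that its absolute value is at least $1-8Ke^{-m\tau/8}\ge\tau/4$.

In either case, one of the three values of $|Y|$ is at least $\tau/16$. The three evaluation points range over disjoint intervals. Therefore $|Y|\ge\tau/16$ on a set of $b\in[-3,3]$ of length at least $\tau/8$. It follows that $\Pr[|Y|\ge\tau/16]\ge c\tau$.

Since $T^2\tau^2\le m$, integrating first over the $a_{kj}$ gives
$$\mathbb E\,e^{iT\sum_ls_lZ_k(\mathbf x_l)}=\Big(\mathbb E\,e^{-T^2Y^2/(2m)}\Big)^m\le e^{-cT^2\tau^3}=e^{-cK^4}\le e^{-K^2}.$$
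As $|I|\le2K$, this proves (2).

By Proposition 8 and Markov's inequality, except with probability $m4^{-K}$, every $k$ satisfies $\mathrm{disc}_\nu(e^{-iTZ_k})\le14\sqrt{K/N}\le\sqrt{m/N}$. Lemma 6 then gives, for all $k$ and all $F$,
$$|\Lambda_k(G)|\le\|G-F\|_\mu+W(F)\sqrt{m/N}.\tag{7}$$

**Step 2: some neuron correlates with its own phase.** Let $\mathbf h(\mathbf x)\in\mathbb R^m$ be the output of the first hidden layer. Except with probability $e^{-m/2}$, we have $\sup_{\mathbf x}\|\mathbf h(\mathbf x)\|^2\le18m$. This is immediate for the sigmoid. For the ReLU, it follows from the standard fact that an $m\times(d+1)$ Gaussian matrix with $d+1\le m$ has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$.

Condition on such a first layer. Each $Z_k(\mathbf x)$ is then a centered Gaussian of variance at most 18. The variables
$$J_k=\Lambda_k\big(\varrho(Z_k+\beta_k)\big)$$
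are independent, and $\mathbb E|J_k|^2\le C$.

Let $f(\beta)=e^{-iT\beta-\beta^2}$. Put $q=f''$ for the ReLU and $q=-f'$ for the sigmoid. In both cases $|q(\beta)|\le CT^2e^{-\beta^2/2}$. Integration by parts gives, uniformly in $z\in\mathbb R$,
$$\int\varrho(z+\beta)\,q(\beta)\,d\beta=e^{iTz-z^2}+O(T/m).$$
For the ReLU this holds with no error term. For the sigmoid, the left side is the average of $f(-z+v/m)$ against the density $\sigma'(v)$, and $|f'|\le CT$.

Substitute $z=Z_k(\mathbf x)$, multiply by $e^{-iTZ_k(\mathbf x)}$, and integrate against $\nu$. The bound on $q$ yields
$$CT^2\;\mathbb E_{\beta_k}|J_k|\ge\int e^{-Z_k^2}\,d\nu-CT/m.$$
Averaged over the $a_{kj}$, the right side is at least $cu-CT/m\ge c/K$. Hence $\mathbb E|J_k|\ge cK^{-11}$, and the Paley–Zygmund inequality gives
$$\Pr\big[|J_k|\ge cK^{-11}\big]\ge cK^{-22}.$$
So some $k$ has $|J_k|\ge cK^{-11}$, except with probability $\exp(-cmK^{-22})\le e^{-K}$.

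**Step 3: the output layer does not cancel this correlation.** Condition on both hidden layers, fix such a $k$, and condition on all output weights except $c_k$. Then $\Lambda_k(G)$ equals $c_kJ_k/\sqrt m$ plus a constant, so
$$\Pr\big[|\Lambda_k(G)|<m^{-2}\big]\le Cm^{-3/2}K^{11}\le Cm^{-25/24}.$$
For $C_1$ large enough, the failure probabilities in the three steps sum to at most $1/m$. Outside these events, (7) proves the theorem. □

## E Other related work

Zhu & Ren (2026) determine, up to constant factors, the logarithm of the depth-2 width needed for Lipschitz functions in the worst case over product distributions. Hsu et al. (2021) give related bounds for random features on the uniform cube. Our bounds instead apply to each individual distribution. The separations of Zhu & Ren allow unrestricted weights, and their construction on the cube also passes a depth-2 function through a flat-topped periodic wave and treats its harmonics separately.

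E & Wojtowytsch (2020) show that some Lipschitz functions on the cube are poorly approximated by depth-2 networks of small norm. Theorem 2 finds such functions for arbitrary distributions of large covering number, and finds them among small depth-3 networks.

Safran et al. (2019; 2025) study separations in which the Lipschitz constant, the radius and the accuracy are all independent of $d$. We allow polynomial Lipschitz constants, as Deshpande et al. (2018) do, and our characterization does not resolve that finer scale.

At larger depths, Safran (2026) separates all adjacent depths of ReLU networks, using distributions of exponential radius. Vardi & Shamir (2020) show that, under mild regularity assumptions, separating depth 4 or more from a larger constant depth would resolve open problems about threshold circuits. Theorem 1 gives a necessary condition for any separation between constant depths of networks with polynomial weights and bounded targets: its condition (a) must fail.
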